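\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Elect}{\mathsf{Elect}}

\title{Sybil-Resilient Social Choice De Novo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sybil-safe voting rule either follows the genuine agents or falls back on the status quo. We ask how often it must fall back, a question that becomes critical when there is no acceptable status quo. We allow lotteries, drawn after the votes are cast, and require that no alternative be more likely than under a Pareto-efficient base rule applied to the genuine votes alone. Let $\sigma>0$ be the fraction of sybils. For ordinal elections with $m$ alternatives and integral $1/\sigma$, the least worst-case probability of falling back is exactly $\min\{1,(m-1)\sigma/(1-\sigma)\}$. For a parameter with $N$ ordered values it is of order $\min\{1,\sigma\log^* N\}$, up to a factor $O(\log\log^* N)$. For a real-valued parameter it is $1$. The rule behind our upper bound also saves a logarithmic factor in the sample complexity of finding an interior point with differential privacy.
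\end{abstract}

\section{Introduction}

An online community that cannot remove all of its fake identities, or \emph{sybils}, still has to make decisions. Shahaf, Shapiro and Talmon~\cite{sst} propose to protect such decisions with the status quo. They call a rule \emph{sybil safe} if it either keeps the status quo or elects what a base rule would elect from the genuine votes. Some decisions, however, have no status quo: a new community must choose its first chair, fee, or interest rate. The authors point out this difficulty for the median rule, which one sybil can shift in an unknown direction. They therefore set aside electing a parameter \emph{de novo} and study how to update one.

Without a status quo, falling back means failing to decide. We thus ask: \emph{how rarely can a sybil-safe rule fall back?} If the base rule is deterministic and respects unanimity, there are elections in which every safe rule falls back. If the base rule may use a lottery, one can hope that in every election the sybils achieve only a small probability of no decision, and make no alternative more likely.

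We determine how small this probability can be. Suppose there are $h$ genuine agents and $s\geq1$ sybils, and that all of them vote before the lottery is drawn. We begin with two alternatives and then consider ordinal elections with $m$ alternatives. When $s$ divides $h$, the optimum over all Pareto-efficient base rules is $\min\{1,(m-1)s/h\}$, and it is attained with random dictatorship as the base rule (Theorem~\ref{thm:ordinal}).

Our main result concerns a parameter with $N$ ordered values. Suppose that the base rule must elect a value in the range of the $k$ middle genuine votes. Taking $k=h$ gives Pareto efficiency, and a smaller $k$ brings the base rule closer to the median. The optimal probability of falling back lies between
\[
\Omega\Bigl(\min\Bigl\{1,\frac{s}{k}\log^* N\Bigr\}\Bigr)
\qquad\text{and}\qquad
O\Bigl(\frac{s}{k}\,\log^* N\cdot\log(2\log^* N)\Bigr),
\]
where $\log^*$ is the iterated logarithm (Theorems~\ref{thm:lower} and~\ref{thm:upper}). In this sense $N$ ordered values are about as hard to protect as $\log^* N$ unrelated alternatives. The dependence on $N$ is extremely mild, but it cannot be removed. For a real parameter, a single sybil rules out any positive guarantee of a decision, however large the community is (Corollary~\ref{cor:real}).

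\mypara{Related Work}
Sybil safety was introduced in~\cite{sst}, building on reality-aware social choice~\cite{rasc}. Meir et al.~\cite{meir} add abstention and study the tradeoff between approximate safety and liveness. Liveness in these works says that the genuine agents can vote so as to leave the status quo, whereas we ask for a likely decision however they vote. Conitzer~\cite{conitzer} studies randomized rules under which casting extra votes never pays. Byzantine agreement with median validity~\cite{stolz} keeps the outcome close in rank to the genuine median, but lets the attacker influence which nearby value is chosen. Our requirement that an attacker can only cause an abort is borrowed from cryptography; see, e.g., the voting protocols of Broadbent and Tapp~\cite{broadbent}.

Technically, the closest work is on finding an \emph{interior point}, a value between the least and the greatest input, with $(\varepsilon,\delta)$-differential privacy~\cite{dmns}. Bun et al.~\cite{bnsv} show that $\Omega(\log^* N)$ inputs are needed when $\delta$ is small. Kaplan et al.~\cite{kaplan} introduce the recursive algorithm TreeLog. Cohen et al.~\cite{cohen} refine it to use $O(\varepsilon^{-1}\log^* N\cdot\log^2(\log^* N/(\gamma\delta)))$ inputs with failure probability $\gamma$. This is the best published bound we know of; see also~\cite{karni}. The iterated logarithm also appears in algorithms for replicable medians~\cite{ilps}. Safety differs from privacy in three ways: it is one-sided, it has no additive error, and one fallback probability must cover all $\binom{h+s}{s}$ possible sets of sybils at once.

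We use ideas from these papers. Our lower bounds adapt a counting argument of Mirzakhani and Vondr\'ak~\cite{mv} for Sperner colorings, and combine it with the interior point fingerprinting code of~\cite{bnsv}. Our rule follows the recursion of~\cite{kaplan,cohen} and uses the sparse vector technique~\cite{dnrrv}. Its new feature is the way in which runs on similar electorates are synchronized. Cohen et al.\ read a slice of the data of random size and synchronize by repeated attempts. We read a slice of fixed size and then discard a random number of unread votes, so that an exact shift suffices. This also removes one logarithmic factor from their bound (Corollary~\ref{cor:dp}).

\section{Abstract Model}

The agents are $V=H\uplus S$, where $H$ consists of $h\geq1$ genuine agents and $S$ of $s\geq1$ sybils. We write $n=h+s$ and $\sigma=s/n$, so $s/h=\sigma/(1-\sigma)$. Rules are anonymous, and we treat sets of agents as multisets of votes. Let $A$ be the set of alternatives. A \emph{base rule} $\calR'$ maps $h$ votes to a random element of $A$. A \emph{voting rule} $\calR$ maps $n$ votes to a random element of $A\cup\{\bot\}$, where $\bot$ means that no decision is made. The votes do not depend on the randomness of the rules.

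\subsection{Sybil Safety and Fallback}

\begin{definition}[Sybil Safety]\label{def:safe}
A voting rule $\calR$ is \emph{safe} with respect to $\calR'$ if, for all $H$ and $S$ and every (measurable) $E\subseteq A$,
\[
\Pr[\calR(H\uplus S)\in E]\;\leq\;\Pr[\calR'(H)\in E].
\]
\end{definition}

For deterministic rules this is the safety of~\cite{sst}, with $\bot$ in the role of the status quo. A rule that always returns $\bot$ is safe, so we measure how often this happens.

\begin{definition}[Fallback Probability]
The \emph{fallback probability} of $\calR$ is $\varphi(\calR)=\sup_V\Pr[\calR(V)=\bot]$.
\end{definition}

A community that must decide can redraw the lottery, with the same votes, until it succeeds. The fallback probability then measures the power left to the sybils.

\begin{observation}
Fix $\calR'$ and $0\le\varphi<1$. There is a safe rule with fallback probability at most $\varphi$ if and only if some rule $\calR$ that never returns $\bot$ satisfies
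\[
\Pr[\calR(H\uplus S)\in E]\leq\frac{1}{1-\varphi}\Pr[\calR'(H)\in E]
\qquad\text{for all $H$, $S$ and $E$.}
\]
\end{observation}

\begin{proof}
In one direction, condition the safe rule on reaching a decision. In the other, announce the outcome of $\calR$ with probability $1-\varphi$, and return $\bot$ otherwise.
\end{proof}

\section{De Novo Choice Between Two Alternatives}

Let $A=\{a,b\}$, and suppose that the base rule elects any alternative for which all genuine agents vote. Already here a lottery is necessary.

\begin{observation}
If $\calR'$ is deterministic, then every safe rule has fallback probability $1$.
\end{observation}

\begin{proof}
Let $H_j$ consist of $j$ votes for $b$ and $h-j$ votes for $a$. For some $j<h$ we have $\calR'(H_j)\neq\calR'(H_{j+1})$. Add $s$ votes for $b$ to $H_j$. The resulting $V$ contains both $H_j$ and $H_{j+1}$, so neither alternative may be elected.
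\end{proof}

If instead the base rule follows a uniformly random genuine agent, then an alternative with $v$ votes in $V$ is elected by it with probability at least $(v-s)/h$, whoever the sybils are. These guarantees for $a$ and $b$ add up to $1-s/h$. The next section shows that this idea is optimal, up to rounding, for any number of alternatives.

\section{De Novo Ordinal Elections}

Each vote is now a ranking of $m\geq2$ alternatives. A base rule is \emph{Pareto efficient} if it never elects $a$ when some $b$ is ranked above $a$ by all genuine agents. \emph{Random dictatorship}~\cite{gibbard}, which elects the first choice of a uniformly random genuine agent, is such a rule.

We state the lower bound in a form that will also serve for parameters. Think of $E_i$ below as a set of outcomes that the base rule is unlikely to elect unless somebody casts the ballot $y_i$.

\begin{lemma}[Counting]\label{lem:count}
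Let $1\leq k\leq h$, $q=\lceil k/s\rceil$ and $2\leq p\leq q+1$, and fix a multiset $F$ of $h-k$ votes. Let $y_1,\dots,y_p$ be ballots and let $E_1,\dots,E_p\subseteq A$ be disjoint sets, all drawn from some joint distribution. For $a\in\mathbb{Z}_{\geq0}^p$, let $W(a)$ consist of $F$ and $a_i$ copies of each $y_i$. Suppose that for every $a$ with sum $k$:
\begin{enumerate}
\item $\calR'(W(a))\in E_1\cup\dots\cup E_p$ with probability $1$;
\item $\Pr[\calR'(W(a))\in E_i]\leq\xi$ whenever $a_i=0$.
\end{enumerate}
Here probabilities are over the ballots, the sets and the lottery. Then every rule $\calR$ that is safe with respect to $\calR'$ has
\[
\varphi(\calR)\geq\frac{p-1}{q}\,(1-p\xi).
\]
\end{lemma}

\begin{proof}
Let $C_j$ be the set of vectors of $p$ positive integers with sum $j$, so $|C_j|=\binom{j-1}{p-1}$. Let $e_i$ be the $i$th unit vector and put $a(c)=sc-(qs-k)e_1$. Since $0\leq qs-k<s$, the profile $W(a(c))$ is well defined. It has $h$ votes for $c\in C_q$ and $n$ votes for $c\in C_{q+1}$.

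For $c\in C_{q+1}$ let $\pi(c,i)=\Pr[\calR(W(a(c)))\in E_i]$. By safety and the first assumption, $\calR$ elects nothing outside $\bigcup_iE_i$ on these profiles. Hence
\[
(1-\varphi(\calR))\,|C_{q+1}|\leq\sum_{c\in C_{q+1}}\sum_{i=1}^p\pi(c,i).
\]

If $c_i\geq2$, declare $s$ copies of $y_i$ to be the sybils. Safety gives
\[
\pi(c,i)\leq\Pr[\calR'(W(a(c-e_i)))\in E_i].
\]
The map $(c,i)\mapsto(c-e_i,i)$ is injective and the sets $E_i$ are disjoint, so these terms sum to at most $|C_q|$.

If $c_i=1$, then $a(c)_i\leq s$. Declare these copies of $y_i$ to be sybils, along with further votes outside $F$ to make $s$ in total. The second assumption gives $\pi(c,i)\leq\xi$. There are $p\binom{q-1}{p-2}$ such pairs $(c,i)$. Altogether,
\[
1-\varphi(\calR)\leq\frac{\binom{q-1}{p-1}+p\xi\binom{q-1}{p-2}}{\binom{q}{p-1}}
=1-\frac{p-1}{q}+p\xi\,\frac{p-1}{q}.\qedhere
\]
\end{proof}

\begin{theorem}[Fallback in Ordinal Elections]\label{thm:ordinal}
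Every rule that is safe with respect to a Pareto-efficient base rule has fallback probability at least $\min\{1,(m-1)/\lceil h/s\rceil\}$. Some rule that is safe with respect to random dictatorship has fallback probability at most $\min\{1,(m-1)s/h\}$.
\end{theorem}

\begin{proof}
For the lower bound let $k=h$ and $p=\min\{m,\lceil h/s\rceil+1\}$. Pick alternatives $x_1,\dots,x_p$, with indices modulo $p$. Let $y_i$ rank $x_i\succ x_{i+1}\succ\dots\succ x_{i-1}$, followed by all other alternatives, and let $E_i=\{x_i\}$. The other alternatives are Pareto dominated. Every ballot except $y_i$ ranks $x_{i-1}$ above $x_i$. Thus Lemma~\ref{lem:count} applies with $\xi=0$.

For the upper bound let $v_x$ be the number of votes in $V$ that rank $x$ first. Elect $x$ with probability $\max\{0,v_x-s\}/h$, and return $\bot$ with the remaining probability. At least $v_x-s$ genuine agents rank $x$ first, so these probabilities are at most those of random dictatorship. The rule is therefore well defined and safe. It decides with probability at least $(n-ms)/h=1-(m-1)s/h$.
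\end{proof}

\begin{remark}
The bounds coincide when $s$ divides $h$, that is, when $1/\sigma$ is an integer. For all $s$ and $h$, they show that a fallback probability below $1$ is attainable exactly when $\sigma<1/m$.
\end{remark}

\section{De Novo Parameter Election}

Now $A=\{0,\dots,N-1\}$ with $N\geq2$. As in~\cite{sst}, preferences are single-peaked and a vote is an ideal point. Only the order of the values matters. We write $\log$ for the logarithm to base $2$, and $L=\log^* N$ for the number of applications of $\log$ needed to bring $N$ down to at most $1$.

The natural base rule is the median~\cite{black}. Since a lottery is needed, we allow the base rule some room around it.

\begin{definition}[Central Base Rule]
Let $k=h-2t\geq1$ for an integer $t\geq0$. A base rule is \emph{$k$-central} if its outcome always lies between the $(t+1)$st smallest and the $(t+1)$st largest genuine vote, inclusive.
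\end{definition}

For $k=h$ this is Pareto efficiency with respect to distance from the ideal points. For $k=1$ it leaves only the median.

\mypara{A Lower Bound}
On a line, a value can be elected without anybody voting for it, which seems to put Lemma~\ref{lem:count} out of reach. However, one can choose about $L$ values so that every compromise among them can be traced to one of them. The construction is due to Bun et al.~\cite{bnsv}; we prove the form that we need.

\begin{lemma}[Tracing]\label{lem:trace}
Let $b\geq2$ be an integer, $N_1=b$ and $N_{p+1}=b^{N_p}$. For every $p\ge1$ there are random values $y_1,\dots,y_p$ in $\{0,\dots,N_p-1\}$ and random disjoint sets $E_1,\dots,E_p$ such that:
\begin{enumerate}
\item every integer between $\min_iy_i$ and $\max_iy_i$ lies in some $E_i$;
\item for each $i$, any guess computed from $(y_j)_{j\neq i}$ and independent randomness lies in $E_i$ with probability at most $1/b$.
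\end{enumerate}
\end{lemma}

\begin{proof}
For $p=1$ take $y_1$ uniform and $E_1=\{y_1\}$.

Let $z_1,\dots,z_p$ and $E'_1,\dots,E'_p$ be given by induction, and let $z^*=\max_iz_i<N_p$. Write the values below $N_{p+1}$ as strings of $N_p$ digits in base $b$. Let $y_{p+1}$ be an independent uniform string. For $i\leq p$, let $y_i$ be the first $z_i$ digits of $y_{p+1}$, followed by zeros. Let $d(x)$ be the length of the common prefix of $x$ and $y_{p+1}$, and put
\[
E_{p+1}=\{x:d(x)>z^*\},\qquad E_i=\{x:d(x)\leq z^*,\ d(x)\in E'_i\}\quad(i\le p).
\]

All the $y_j$ share their first $\min_iz_i$ digits, so every $x$ between them has $d(x)\geq\min_iz_i$. The first property follows by induction.

A guess in $E_{p+1}$ must contain digit $z^*+1$ of $y_{p+1}$. This digit is uniform given $y_1,\dots,y_p$ and $z_1,\dots,z_p$, so the guess succeeds with probability at most $1/b$. For $i\leq p$, fix $y_{p+1}$. A guess $x$ made without $y_i$ yields a guess $d(x)$ made without $z_i$, and $x\in E_i$ implies $d(x)\in E'_i$. The second property follows by induction.
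\end{proof}

\begin{theorem}[Unavoidable Fallback]\label{thm:lower}
Let $\calR$ be safe with respect to a $k$-central base rule, and let $q=\lceil k/s\rceil$. Then $\varphi(\calR)\geq1/q$. Moreover, if $\ell=L-\log^*L-2$ is at least $2$, then
\[
\varphi(\calR)\geq\Bigl(1-\frac1\ell\Bigr)\min\Bigl\{1,\frac{\ell-1}{q}\Bigr\}.
\]
In particular, $\varphi(\calR)=\Omega(\min\{1,sL/k\})$ for all $N\geq2$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:count} with $F$ consisting of $t$ votes for $0$ and $t$ votes for $N-1$. A $k$-central rule must then elect a value in the range of the other $k$ votes. The first bound follows with $p=2$, $y_1=0$, $y_2=1$, $E_i=\{y_i\}$ and $\xi=0$.

For the second bound use Lemma~\ref{lem:trace} with $b=\ell^2$ and $p=\min\{\ell,q+1\}$. We first check that the values fit in $A$. Put $M_j=2N_j\log b$. Since $2\log b\leq b$, we have $M_{j+1}\leq2^{M_j}$ and $M_1\leq\ell^4\leq2^{2^\ell}$. Hence $\log^*N_\ell\leq\ell+1+\log^*\ell\leq L-1$, and so $N_p\leq N_\ell<N$.

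If $a_i=0$, then $\calR'(W(a))$ is a guess made without $y_i$. Thus Lemma~\ref{lem:count} applies with $\xi=1/\ell^2$, and $p\xi\leq1/\ell$.

For the last claim note that $1/q\geq\frac12\min\{1,s/k\}$. Use the second bound for large $L$ and the first for the finitely many other values of $L$.
\end{proof}

\begin{corollary}[Real Parameters]\label{cor:real}
Let $A=\mathbb{R}$. For all $h,s\geq1$, every rule that is safe with respect to an $h$-central base rule has fallback probability $1$.
\end{corollary}

\begin{proof}
Restrict the votes to $\{0,\dots,N-1\}$ and round the outcomes of both rules down. This preserves safety and centrality. Apply Theorem~\ref{thm:lower} and let $N\to\infty$.
\end{proof}

\mypara{A Nearly Optimal Rule}
We place the values at the leaves of a binary tree. If many votes lie on each side of some branching, that branching supplies a compromise which a few sybils could not have created. Otherwise the votes follow one path and leave it in small groups. It then suffices to elect a depth along this path, which is a parameter with only $\lceil\log N\rceil$ values, together with a side of the path.

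Let $\Lambda=L+1$. The procedure has two parameters, an integer $B\geq1$ and a real $\varepsilon>0$. A \emph{noise variable} takes the value $i\in\{0,\dots,2B\}$ with probability proportional to $e^{-\varepsilon|i-B|}$. All noise variables are independent. One of them, $\nu$, is drawn once and shared by all recursive calls.

Given votes $X$ in $\{0,\dots,N-1\}$, let $K=\lceil\log N\rceil$ and consider the complete binary tree with leaves $0,\dots,2^K-1$. Let $X(u)$ be the number of votes under the node $u$. The \emph{score} of a leaf $u$ is $X(u)$. The score of a node with children $u_0,u_1$ is $\min\{X(u_0),X(u_1)\}$.

\begin{algorithm}[$\Elect(X,N)$]\label{alg}\leavevmode
\begin{enumerate}
\item Draw a noise variable $\theta_u$ for each node $u$. The first node, in a fixed order, whose score is at least $B+\nu+\theta_u$ \emph{fires}. If a leaf fires, return its value. If an internal node fires, return the largest value under its left child. If no node fires, continue.
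\item Walk down from the root to a leaf $z$, always taking the child with more votes, and the left child in a tie. The \emph{depth} of a vote is the depth of its lowest common ancestor with $z$. Sort the votes by increasing depth and then by value. Discard the last $11B$.
\item Call the first $2B+1$ votes the \emph{panel}, and let $c$ be the number of panel votes smaller than $z$. Draw noise variables $\tau$ and $\beta$. Choose \emph{left} if $c>\tau$, and \emph{right} otherwise. Discard the panel and the next $\beta$ votes.
\item Let $X'$ be the multiset of depths of the remaining votes, and compute $d=\Elect(X',K)$. Let $w$ be the node at depth $d+1$ on the path to $z$. Return the smallest value under $w$ if left was chosen, and the largest otherwise.
\end{enumerate}
\end{algorithm}

We call the recursive calls \emph{rounds}, and omit the argument $N$ of the initial call.

\begin{lemma}[Validity]\label{lem:valid}
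If $|X|\geq16\Lambda B$, then $\Elect(X)$ is well defined, has at most $\Lambda$ rounds, and always returns a value between $\min X$ and $\max X$.
\end{lemma}

\begin{proof}
If no node fires in a round, all scores are below $5B$. In particular, all votes equal to $z$ are discarded in Step~2, and the remaining depths lie in $\{0,\dots,K-1\}$. A round discards at most $15B+1\leq16B$ votes. After at most $L$ rounds without firing, the domain has a single value and at least $16B$ votes remain, so the only leaf fires.

We prove the last claim by induction from the last round. A firing node has positive score, so the value returned in Step~1 is in the range of the votes. In Step~4, induction shows that $d$ is at least the depth of every panel vote. Hence no panel vote is under $w$, whereas $z$ is a vote under $w$. If left was chosen, then $c\geq1$, and the smallest value under $w$ lies between a panel vote and $z$. If right was chosen, then $c\leq2B$, so some panel vote exceeds $z$, and the argument is symmetric.
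\end{proof}

\begin{definition}[Regular Run]
A run of $\Elect$ is \emph{$s$-regular} if $\nu$, all the variables $\tau$ and $\beta$ that it draws, and the variable $\theta_u$ of the node that fires all lie in $[2s,2B-2s]$.
\end{definition}

The following lemma is the heart of the construction. Its factor does not depend on the number of rounds, because each vote by which two electorates differ is paid for in at most one panel.

\begin{lemma}[Imitation]\label{lem:imitate}
Let $2s\leq B$. Let $X$ and $Y$ have at least $16\Lambda B$ votes each, and suppose that one of them is obtained from the other by deleting at most $s$ votes. Then for every value $x$,
\[
\Pr[\Elect(X)=x\text{ and the run is $s$-regular}]\leq e^{5\varepsilon s}\Pr[\Elect(Y)=x].
\]
\end{lemma}

\begin{proof}
Draw the noise variables of all possible rounds in advance. Fix a noise vector $\omega$ for which the run on $X$ is $s$-regular, and let the node $u^*$ fire in round $j^*$. We construct a noise vector $\omega'$ for which the run on $Y$ has the same outcome. Increase $\nu$ by $s$ and decrease $\theta_{u^*}$ by $2s$. Shift $\tau$ and $\beta$ in the rounds before $j^*$ as specified below. Leave all other variables unchanged.

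Give the votes labels, which they keep from round to round, and break ties in Step~2 by label. We maintain the following invariant: at the start of each round $j\le j^*$, the inputs of the two runs are nested, say $P\subseteq Q$, with gap $g_j=|Q|-|P|\leq s$.

\emph{Step 1.} The scores in the two runs differ by at most $s$. The threshold of $u^*$ in round $j^*$ has decreased by $s$, and all other thresholds have increased by $s$. Hence no node fires in the run on $Y$ before round $j^*$, and $u^*$ fires in that round. Now consider a round $j<j^*$. In it, all scores of both runs are below $5B$.

\emph{Step 2.} Let $u$ be the last node common to the two paths. We claim that $Q(u)\leq11B$. If $u$ is a leaf, then $Q(u)<5B$. Otherwise the path for $P$ continues to a child $u_P$ and the path for $Q$ to the other child $u_Q$. The score of $u$ in $Q$ is then $Q(u_P)$, so
\[
P(u_Q)\leq P(u_P)\leq Q(u_P)<5B,
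\]
and $Q(u)\leq P(u)+s\leq11B$.

In both runs the votes under $u$ come last, and by the claim they are all discarded. Any other vote of $P$ has the same depth, and lies on the same side of the path, in both runs. If it is followed by at least $11B$ votes in $P$, the same holds in $Q$. Thus the surviving lists satisfy $P^\circ\subseteq Q^\circ$, are ordered consistently, and still have gap $g_j$.

\emph{Step 3.} Let $D_j\leq g_j$ be the number of votes in the panel of $Q^\circ$ that are not in $P^\circ$. The other votes of that panel form an initial segment of $P^\circ$, so they are in its panel too. The two counts therefore satisfy $|c_Q-c_P|\leq D_j$. Choose the variables of the run on $Y$ so that
\[
\tau_Q-\tau_P=c_Q-c_P\qquad\text{and}\qquad\beta_Q-\beta_P=D_j.
\]
By the first equation, both runs choose the same side.

Of the $2B+1+\beta_Q$ votes discarded from $Q^\circ$, at most $2B+1+\beta_Q-D_j=2B+1+\beta_P$ belong to $P^\circ$. They form an initial segment of $P^\circ$, so they are discarded there as well. Hence the next inputs are nested, with gap $g_{j+1}=g_j-D_j\geq0$. This proves the invariant, and shows that $\sum_jD_j\leq s$.

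\emph{Step 4.} The runs return the same value in round $j^*$. Suppose that they return the same $d$ to round $j<j^*$. By the proof of Lemma~\ref{lem:valid}, $d$ is at most the largest depth passed on, which is smaller than the depth of $u$. So both runs use the same node $w$ and the same side, and they return the same value in round $j$. By induction their outcomes agree.

It remains to compare probabilities. By regularity, all shifted variables stay in $\{0,\dots,2B\}$. The absolute shifts sum to at most $s+2s+2\sum_jD_j\leq5s$, so $\Pr[\omega]\leq e^{5\varepsilon s}\Pr[\omega']$.

Finally, the map $\omega\mapsto\omega'$ is injective. The run on $Y$ with noise $\omega'$ identifies $j^*$ and $u^*$, and hence the original $\nu$ and all the original $\theta_u$. The shifts of $\tau$ and $\beta$ in round $j$ depend only on the two inputs to that round. These are determined by $X$, $Y$ and the noise of earlier rounds, so the shifts can be undone one round at a time. Summing over the regular $\omega$ with outcome $x$ completes the proof.
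\end{proof}

\begin{lemma}[Most Runs Are Regular]\label{lem:regular}
If $2s\leq B$ and $16\Lambda B\leq|X|\leq33\Lambda B$, then the run on $X$ fails to be $s$-regular with probability at most
\[
\frac{268\,\Lambda^2\,\varepsilon s\,e^{2\varepsilon s}}{e^{\varepsilon B}-1}.
\]
\end{lemma}

\begin{proof}
Outside $[2s,2B-2s]$ a noise variable has $4s$ values, each of weight at most $e^{-\varepsilon(B-2s)}$. The total weight is at least $\sum_{i=0}^Be^{-\varepsilon i}\geq(1-e^{-\varepsilon B})/\varepsilon$. So a given variable falls outside the interval with probability at most $\eta=4\varepsilon se^{2\varepsilon s}/(e^{\varepsilon B}-1)$.

Only nodes of score at least $B$ can fire. In any round, the nodes with at least $B$ votes form a subtree with at most $|X|/B$ leaves. A node of score at least $B$ is a leaf or a branching node of this subtree, so there are at most $2|X|/B\leq66\Lambda$ of them. Their variables $\theta_u$ are independent of the input to the round. There are also at most $2L+1\leq\Lambda^2$ variables $\nu,\tau,\beta$. A union bound gives $67\Lambda^2\eta$.
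\end{proof}

\begin{theorem}[Sybil Resilience De Novo]\label{thm:upper}
For every $N\geq2$ and $k=h-2t\geq1$ there is a $k$-central base rule with the following property. For every $s\geq1$, some rule that is safe with respect to it has fallback probability at most
\[
384\,\frac{s}{k}\,\Lambda\ln(20\Lambda),\qquad\text{where }\Lambda=\log^*N+1.
\]
\end{theorem}

\begin{proof}
Whenever the stated bound exceeds $1$, the rule that always returns $\bot$ suffices. So assume $k\geq16\Lambda$, and set
\[
B=\Bigl\lfloor\frac{k}{16\Lambda}\Bigr\rfloor\geq\frac{k}{32\Lambda},
\qquad
\varepsilon=\frac{2\ln(20\Lambda)}{B}\leq\frac{64\Lambda\ln(20\Lambda)}{k}.
\]
For a multiset $W$, let $\widehat W$ be obtained by removing its $t$ smallest and $t$ largest votes. The base rule is $\calR'(H)=\Elect(\widehat H)$. It does not depend on $s$, and it is $k$-central by Lemma~\ref{lem:valid}.

It suffices to achieve fallback probability $6\varepsilon s$, and we may assume $6\varepsilon s\leq1$. Since $\varepsilon B>7$, this implies $2s\leq B$. The rule $\calR$ runs $\Elect(\widehat V)$. If the run is $s$-regular, it announces the outcome with probability $e^{-5\varepsilon s}$. In all other cases it returns $\bot$.

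A vote with at least $t$ votes before it and $t$ votes after it in $H$ has the same property in $V$. Hence $\widehat H$ is obtained from $\widehat V$ by deleting $s$ votes. Lemma~\ref{lem:imitate} gives $\Pr[\calR(V)=x]\leq\Pr[\calR'(H)=x]$ for every $x$, so $\calR$ is safe.

We have $16\Lambda B\le|\widehat V|=k+s\leq33\Lambda B$, as well as $e^{\varepsilon B}=400\Lambda^2$ and $e^{2\varepsilon s}<1.4$. By Lemma~\ref{lem:regular}, the run is irregular with probability at most $(268\cdot1.4/399)\,\varepsilon s\leq\varepsilon s$. Therefore $\varphi(\calR)\leq\varepsilon s+(1-e^{-5\varepsilon s})\leq6\varepsilon s$.
\end{proof}

\begin{remark}
Nodes without votes never fire, so a round needs to inspect only $O(n\log N)$ nodes. Also, the estimate of $s$ affects only whether the outcome is announced. The community can thus fix its base rule before it estimates the number of sybils.
\end{remark}

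\mypara{A Consequence for Privacy}
Safety used Lemma~\ref{lem:imitate} only for deleting votes, but the lemma also covers adding them. Recall that an algorithm $\mathcal A$ is \emph{$(\varepsilon_0,\delta)$-differentially private} if $\Pr[\mathcal A(X)\in E]\leq e^{\varepsilon_0}\Pr[\mathcal A(Y)\in E]+\delta$ for all $E$, whenever $X$ and $Y$ differ by replacing one input.

\begin{corollary}[Private Interior Points]\label{cor:dp}
For $N\geq2$ and $0<\varepsilon_0,\delta\leq1$, there is an $(\varepsilon_0,\delta)$-differentially private algorithm that takes $O(\varepsilon_0^{-1}\Lambda\log(\Lambda/\delta))$ values in $\{0,\dots,N-1\}$ and always returns a value between their minimum and maximum.
\end{corollary}

\begin{proof}
Run $\Elect$ on $16\Lambda B+1$ inputs, with $\varepsilon=\varepsilon_0/10$ and $B=\lceil\varepsilon^{-1}\ln(100\Lambda^2/\delta)\rceil$. The outcome is in range by Lemma~\ref{lem:valid}. By Lemma~\ref{lem:regular} with $s=1$, a run on this many inputs, or on one fewer, is irregular with probability at most $26.8\,e^{0.2}\delta/99<\delta/3$.

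Let $X$ and $Y$ differ in one input, and let $Z$ be obtained by deleting it. Apply Lemma~\ref{lem:imitate} from $X$ to $Z$ and then from $Z$ to $Y$. This gives
\[
\Pr[\Elect(X)\in E]\leq e^{10\varepsilon}\Pr[\Elect(Y)\in E]+(1+e^{5\varepsilon})\,\delta/3,
\]
and $1+e^{5\varepsilon}<3$.
\end{proof}

\section{Discussion}

With a status quo, the update rule of~\cite{sst} is safe and live for a real parameter whenever $\sigma<1/3$. Without one, the size of the domain matters. Under a Pareto-efficient base rule, a decision can be guaranteed with probability at least $1/2$ for $\sigma$ up to order $1/m$ among unrelated alternatives, and up to roughly $1/\log^*N$ on a finite scale. On the real line it cannot be guaranteed for any $\sigma>0$. We close with three questions that our results leave open.

\mypara{The remaining gap}
Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by a factor of order $\log\log^*N$, and we do not know which is tight. In our rule the factor comes from keeping the noise away from its extreme values in all rounds at once.

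\mypara{Simpler rules}
The constant in Theorem~\ref{thm:upper} is large and has not been optimized, so the theorem is informative only for small sybil penetration. For realistic $N$ it would be useful to have a rule with a better constant that is easier to explain to voters.

\mypara{Predictable lotteries}
Our rules assume that the sybils cannot foresee the lottery. The lower bounds continue to hold if they can. We have not determined the optimal fallback probability in that case.

\end{document}
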